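\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\err}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\title{Expectation Propagation with Data-Dependent Precisions:\\ A Subchannel Capacity Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Expectation propagation (EP) for generalized linear models avoids repeated matrix inversion when its cavity precisions can be replaced by two scalars. \c{C}akmak and Opper justified this replacement under asymptotic freeness conditions that involve both the data matrix and the site precisions. We give a condition on the data matrix alone that is necessary and sufficient for the replacement to be valid for all site precisions at once. Up to logarithmic factors, the worst-case error equals the largest normalized difference in Gaussian capacity between two submatrices of the same shape. We construct deterministic matrices that meet the condition, have any prescribed bounded singular values, and can be applied in $O(n\sqrt{\log n})$ operations. We also show that no nondegenerate matrix has worst-case error below $n^{-1/2}$, up to logarithms, and that none admits an entrywise version of the result.
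\end{abstract}

\section{Introduction}
In a generalized linear model, a vector $w\in\RR^K$ is inferred from observations $y$ that depend on $z=Xw$, where $X$ is a real $N\times K$ data matrix. Expectation propagation (EP) \cite{Minka,OW} replaces each factor of the prior $p(w)$ and of the likelihood $p(y|z)$ by a Gaussian site. \emph{Diagonal EP} keeps one precision per site and inverts a $K\times K$ matrix in every iteration. \emph{Scalar EP}, which is closely related to vector approximate message passing \cite{VAMP}, keeps one precision for $w$ and one for $z$. It needs only one singular value decomposition.

\c{C}akmak and Opper \cite[Theorem~1]{CO18} connected the two methods. Their theorem states that the cavity precisions of diagonal EP approach two scalars in mean square, and that these scalars solve the variance equations of scalar EP. Its hypotheses are asymptotic freeness relations between $X$ and the site precisions. They are known to hold for invariant $X$ and precisions independent of $X$. As noted in \cite{CO18}, independence is unnatural here, because EP computes its precisions from $X$.

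We therefore ask for which matrices $X$ the conclusions hold however the precisions are chosen. Our main theorem answers this question completely for matrices of bounded norm. It bounds the worst-case error from above and below, in finite dimension, by one discrepancy of $X$. It assumes no randomness, freeness or limiting spectrum. We then construct explicit matrices of small discrepancy and determine the best accuracy that any matrix can reach.

\subsection{Related Works}
Entrywise laws for a deterministic matrix plus a Haar-rotated one are proved in \cite{Kargin,BES}. The recent work \cite{CO26} adds anisotropic laws and Gaussian fluctuations. Randomized Hadamard matrices can replace Haar matrices as a source of freeness \cite{AF}. In all these results the rotation is independent of the other matrices. Xiao and Slock \cite{XS} analyze finitely many iterations of diagonal EP for Gaussian matrices with a variance profile.

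Two works are closest to ours. Jekel and Kunnawalkam Elayavalli \cite[Lemma~2.10]{JK} show that asymptotic freeness of Haar rotations is uniform over sets of small metric entropy, such as bounded diagonal matrices. This removes independence for the Haar ensemble, but gives neither a criterion for a given matrix nor a deterministic example. Arizmendi, Lehner and Rosenmann \cite{ALR} show that a matrix is in finite free position with every diagonal matrix exactly when its principal minors of equal order coincide. Our criterion is an approximate counterpart of theirs, in which minors may differ by factors $e^{o(n)}$. It is also in the spirit of quasirandom graphs \cite{CGW}.

Our construction uses Ramanujan graphs \cite{LPS}, the zig-zag product \cite{RVW}, and the idea of freeness over the diagonal \cite{ACDGM}. The algorithms of \cite{WLZ} derandomize free-probability bounds for given input matrices, whereas we must handle all diagonal matrices simultaneously. Our use of symmetrization followed by Markov's inequality comes from the polynomial method \cite{NS}.

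\subsection{Outline}
Section~II defines the discrepancy, and Section~III recalls the EP equations. Section~IV states the results. Section~V applies them to two families of data matrices, and Section~VI concludes. The appendices contain the proofs.

\section{Subchannel Discrepancy}
Put $n=N+K$. We fix $L\ge1$ and assume throughout that $N,K\ge2$ and
\begin{equation}\label{standing}
0<\|X\|\le L,\qquad 1/L\le N/K\le L,
\end{equation}
where $\|\cdot\|$ is the spectral norm. The positive constants $c,C$ depend only on $L$ and may change from line to line. We write $\Tr$ for the normalized trace and $\langle a\rangle$ for the mean of the entries of $a$. We also set
\[
\ell(x)=\log(e+1/x),\qquad x_+=x+1/n .
\]

For a set $S$ of rows and a set $T$ of columns, let
\[
\mathcal I(S,T)=\log\det(I+X_{ST}^\top X_{ST}),
\]
with value zero if either set is empty. This is twice the capacity of the Gaussian subchannel $X_{ST}$ under white inputs at unit signal-to-noise ratio.

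\begin{definition}
The subchannel discrepancy of $X$ is
\[
\Delta=\Delta(X)=\frac1n\max_{|S|=|S'|,\ |T|=|T'|}\big|\mathcal I(S,T)-\mathcal I(S',T')\big|.
\]
\end{definition}

\section{The EP Variance Equations}
Let $\Lambda_{1w}$ and $\Lambda_{1z}$ be real diagonal matrices of orders $K$ and $N$, the \emph{site precisions}. Put
\[
\Sigma=(\Lambda_{1w}+X^\top\Lambda_{1z}X)^{-1},\qquad \chi_w=\diag\Sigma,\qquad \chi_z=\diag(X\Sigma X^\top).
\]
Diagonal EP defines the diagonal \emph{cavity precisions} $\Lambda_{2s}$ by
\begin{equation}\label{diagEP}
(\chi_s)_i=\frac1{(\Lambda_{1s}+\Lambda_{2s})_{ii}},\qquad s\in\{w,z\}.
\end{equation}
With $\Sigma_0=(\lambda_{1w}I+\lambda_{1z}X^\top X)^{-1}$, scalar EP instead requires
\begin{equation}\label{scalarEP}
\langle\chi_s\rangle=\frac1{\lambda_{1s}+\lambda_{2s}}=
\begin{cases}\Tr\Sigma_0,&s=w,\\ \Tr(X\Sigma_0X^\top),&s=z.\end{cases}
\end{equation}
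Given the cavity precisions, the remaining fixed-point equations of the two methods agree \cite[Section~III]{CO18}. So the task, as in \cite{CO18}, is to pass from \eqref{diagEP} to \eqref{scalarEP}.

We work with the \emph{cavity vectors} $\omega_w=\diag\Lambda_{2w}$ and $\omega_z=\diag\Lambda_{2z}^{-1}$. A zero row of $X$ gives a zero entry of $\omega_z$. Our candidate solution of \eqref{scalarEP} is defined by
\begin{equation}\label{lambdas}
\lambda_{2w}=\langle\omega_w\rangle,\qquad \lambda_{2z}=\frac1{\langle\omega_z\rangle},\qquad
\frac1{\lambda_{1s}+\lambda_{2s}}=\Tr\big((\Lambda_{1s}+\lambda_{2s}I)^{-1}\big).
\end{equation}

\subsection{The worst-case error}
Call the site precisions \emph{admissible} if $\Lambda_{1w}\succeq I$ and $0\preceq\Lambda_{1z}\preceq I$. The unit bounds are a normalization: the bounds $\Lambda_{1w}\succeq\alpha I$ and $\Lambda_{1z}\preceq\beta I$ reduce to them on replacing $X$ by $\sqrt{\beta/\alpha}\,X$. Define
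\begin{equation}\label{defE}
\err=\err(X)=\sup_{\text{admissible}}\ \frac1n\sum_{s\in\{w,z\}}\sum_i\big|(\omega_s)_i-\langle\omega_s\rangle\big| .
\end{equation}
For admissible precisions the entries of $\omega_s$ lie in $[0,L^2]$, so $\err$ also controls the mean square error. Every admissible pair occurs at an EP fixed point, namely that of the model whose factors are Gaussian with these precisions.

\section{The Main Results}
\begin{theorem}\label{main}
Let $X$ be any matrix satisfying \eqref{standing}.
\begin{enumerate}
\item The worst-case error and the discrepancy satisfy
\begin{equation}\label{twosided}
\err\le C\Delta_+\,\ell(\Delta_+)^2,\qquad \Delta\le C\err_+\,\ell(\err_+).
\end{equation}
In particular, as $n\to\infty$, we have $\err\to0$ if and only if $\Delta\to0$.
\item For all admissible precisions, the scalars \eqref{lambdas} satisfy \eqref{scalarEP} up to additive errors of at most $C\err_+\ell(\err_+)^2$.
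\item Let $n\to\infty$ and $\Delta\to0$. Let $\Lambda_{1w},\Lambda_{1z}$ be any sequence of real diagonal matrices, with entries of either sign and with arbitrary dependence on $X$. Suppose that $\Sigma$, $\Lambda_{1s}$, $\Lambda_{2s}$ and $\Lambda_{2z}^{-1}$ exist and have bounded norms. Then
\[
\Tr\big((\Lambda_{2s}-\lambda_{2s}I)^2\big)\to0,\qquad s\in\{w,z\}.
\]
If $(\Lambda_{1s}+\lambda_{2s}I)^{-1}$, $\lambda_{1s}$ and $\Sigma_0$ also exist and are bounded, then \eqref{scalarEP} holds up to $o(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{prelim} and~\ref{pfmain}.\end{IEEEproof}

Part~3 gives the three conclusions of \cite[Theorem~1]{CO18}, with the finite-dimensional scalars \eqref{lambdas} in place of limits and with $\Delta\to0$ in place of all the freeness hypotheses. It allows the negative precisions that arise from spike-and-slab priors. By Part~1, no weaker condition on $X$ works for all precisions. A particular sequence of precisions can still be free from a matrix of large discrepancy (Section~V-B), and such cases are outside our theorem.

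Part~3 lists more boundedness conditions than \cite{CO18}. Some condition of this kind is needed. Indeed, shrinking one row of $X$ changes no limiting moment, but makes one entry of $\Lambda_{2z}$ arbitrarily large.

The condition $\Delta\to0$ concerns exponentially many submatrices. Nevertheless, it can be met without randomness and for every spectrum.

\begin{theorem}\label{explicit}
For all $N,K$ with $1/L\le N/K\le L$ there are explicit orthogonal matrices $W$ and $V$, of orders $N$ and $K$, with the following property. For every nonzero $N\times K$ diagonal matrix $D$ with $L\ge D_{11}\ge D_{22}\ge\dots\ge0$, the matrix $X=WDV^\top$ satisfies
\[
\Delta(X)+\err(X)\le Ce^{-c\sqrt{\log n}} .
\]
The matrices $W,V$ are products of a bounded number of permutations and block Hartley transforms, found in deterministic polynomial time. They and their transposes can be applied in $O(n\sqrt{\log n})$ arithmetic operations.
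\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pfexplicit}.\end{IEEEproof}

For these matrices the linear step of scalar EP also costs $O(n\sqrt{\log n})$, since the singular value decomposition is given. The next theorem shows what no choice of $X$ can achieve.

\begin{theorem}\label{limits}
Let $X$ satisfy \eqref{standing} and $\tr(X^\top X)\ge n/L$, and let $n\ge C$.
\begin{enumerate}
\item We have $\err\ge c\,n^{-1/2}(\log n)^{-5}$.
\item For some admissible precisions, two entries of $\omega_w$ or two entries of $\omega_z$ differ by at least $c$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pflimits}.\end{IEEEproof}

The passage from mean square to entrywise convergence was left open in \cite{CO18}. Part~2 shows that entrywise convergence cannot hold uniformly in the precisions, even for Haar-rotated or Gaussian $X$.

\section{Results for Two Families of Data Matrices}
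\subsection{Independent samples}
In many data sets the rows are independent while the entries within a row are not. Concentration of quadratic forms is the usual condition for the Marchenko--Pastur law in this setting \cite{Yaskov}. The standard replacement of rows by Gaussian ones shows that it also controls $\Delta$.

\begin{proposition}\label{rows}
Let $X$ have independent rows $x_\nu^\top$, with $1/L\le N/K\le L$. Let $\delta>0$ satisfy
\[
\EE\exp\big(\delta^{-1}\min\{1,|x_\nu^\top Bx_\nu-\Tr B|\}\big)\le2
\]
for all $\nu$ and all deterministic $0\preceq B\preceq I$. With probability at least $1-e^{-n}$, either $\|X\|>L$ or $\Delta\le C(\delta+n^{-1/2})$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{pfrows}.\end{IEEEproof}

One can take $\delta\to0$ whenever $x_\nu^\top Bx_\nu-\Tr B\to0$ in probability, uniformly in $\nu$ and $B$. Suppose in particular that $\sqrt K X$ has i.i.d.\ entries from a fixed sub-Gaussian law with mean zero and variance one. The Hanson--Wright inequality \cite{RV} then gives $\delta=O(n^{-1/2})$, and $\|X\|=O(1)$ with high probability. Hence $\err=O(n^{-1/2}\log^2n)$ with high probability, and the exponent $1/2$ in Theorem~\ref{limits} is sharp.

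\subsection{Randomized Hadamard matrices}
Let $X$ be the orthogonal Sylvester--Hadamard matrix of order $N=K=2^m\ge4$. Its upper left quarter has all singular values equal to $2^{-1/2}$, so it has $\mathcal I=\frac N2\log\frac32$. The Sylvester matrix of order four contains a $2\times2$ submatrix with all entries $1/2$. Tensoring it with the Sylvester matrix of order $N/4$ gives an $\frac N2\times\frac N2$ submatrix of $X$ with $\mathcal I=\frac N4\log2$. Therefore
\[
\Delta\ge\tfrac18\log\tfrac98 ,
\]
and $\err$ stays away from zero as $n\to\infty$. Signed permutations of rows and columns leave $\Delta$ unchanged. Yet random signed permutations produce asymptotic freeness for bounded diagonal matrices independent of $X$ \cite{AF}. Thus freeness for all independent precisions does not imply the scalar law for data-dependent ones.

\section{Summary and Outlook}
The variance equations of diagonal EP reduce to those of scalar EP, for all site precisions, exactly when subchannels of equal shape have asymptotically equal normalized capacity. The best possible worst-case error is $n^{-1/2}$ up to logarithms. Vanishing error is attained by fast deterministic matrices with any bounded spectrum.

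We do not know whether the logarithms in \eqref{twosided} are needed, or whether an explicit matrix can attain a polynomial rate. Like \cite{CO18}, we have compared fixed-point equations. We make no claim about uniqueness of their solutions or convergence of the iterations.

\begin{thebibliography}{99}
\bibitem{Minka} T. Minka, ``Expectation propagation for approximate Bayesian inference,'' in \emph{Proc. UAI}, 2001.
\bibitem{OW} M. Opper and O. Winther, ``Expectation consistent approximate inference,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{VAMP} S. Rangan, P. Schniter and A. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{CO18} B. \c{C}akmak and M. Opper, ``Expectation propagation for approximate inference: Free probability framework,'' arXiv:1801.05411, 2018.
\bibitem{Kargin} V. Kargin, ``Subordination for the sum of two random matrices,'' \emph{Ann. Probab.}, vol.~43, 2015.
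\bibitem{BES} Z. Bao, L. Erd\H{o}s and K. Schnelli, ``Local law of addition of random matrices on optimal scale,'' \emph{Comm. Math. Phys.}, vol.~349, 2017.
\bibitem{CO26} B. \c{C}akmak and M. Opper, ``Inverse of a sum of random matrices: A dynamical mean-field approach,'' arXiv:2609.21140, 2026.
\bibitem{AF} G. Anderson and B. Farrell, ``Asymptotically liberating sequences of random unitary matrices,'' \emph{Adv. Math.}, vol.~255, 2014.
\bibitem{XS} F. Xiao and D. Slock, ``Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements,'' arXiv:2606.04531, 2026.
\bibitem{JK} D. Jekel and S. Kunnawalkam Elayavalli, ``Upgraded free independence phenomena for random unitaries,'' arXiv:2404.17114, 2024.
\bibitem{ALR} O. Arizmendi, F. Lehner and A. Rosenmann, ``On matrices in finite free position,'' arXiv:2309.14343, 2023.
\bibitem{CGW} F. Chung, R. Graham and R. Wilson, ``Quasi-random graphs,'' \emph{Combinatorica}, vol.~9, 1989.
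\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, 1988.
\bibitem{RVW} O. Reingold, S. Vadhan and A. Wigderson, ``Entropy waves, the zig-zag graph product, and new constant-degree expanders,'' \emph{Ann. of Math.}, vol.~155, 2002.
\bibitem{ACDGM} B. Au, G. C\'ebron, A. Dahlqvist, F. Gabriel and C. Male, ``Large permutation invariant random matrices are asymptotically free over the diagonal,'' arXiv:1805.07045, 2018.
\bibitem{WLZ} R. Wang, L. C. Lau and H. Zhou, ``Derandomizing matrix concentration inequalities from free probability,'' arXiv:2601.08111, 2026.
\bibitem{NS} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol.~4, 1994.
\bibitem{Yaskov} P. Yaskov, ``Necessary and sufficient conditions for the Marchenko--Pastur theorem,'' \emph{Electron. Commun. Probab.}, vol.~21, 2016.
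\bibitem{RV} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
\bibitem{DL} R. DeVore and G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{BH} H. Bohnenblust and E. Hille, ``On the absolute convergence of Dirichlet series,'' \emph{Ann. of Math.}, vol.~32, 1931.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{main}: Preliminaries}\label{prelim}
\subsection{A multiaffine determinant}
Split $\{1,\dots,n\}$ into two \emph{blocks}, the columns $I_w$ and the rows $I_z$. Encode the precisions by
\[
U=\diag(u)=\diag(U_w,U_z)=\diag(\Lambda_{1w}^{-1},\Lambda_{1z}).
\]
The admissible precisions form a dense subset of the cube $[0,1]^n$. On the cube define
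\[
A=\begin{pmatrix}0&X^\top\\-X&0\end{pmatrix},\qquad
Z(u)=\det(I+UA)=\det(I+U_wX^\top U_zX),\qquad F=\frac1n\log Z .
\]
The values of $\log Z$ at the vertices are the numbers $\mathcal I(S,T)$. Let $u^{(i)}$ be $u$ with its $i$th entry set to zero, and put
\[
Q(u)=A(I+UA)^{-1},\qquad \omega_i(u)=Q(u^{(i)})_{ii}.
\]
The function $\omega_i$ does not depend on $u_i$, and the matrix determinant lemma gives
\begin{equation}\label{factor}
Z(u)=Z(u^{(i)})\,(1+u_i\omega_i(u)).
\end{equation}
The entries of $\chi_s$ are the derivatives of $\log\det\Sigma^{-1}=\log Z+\log\det\Lambda_{1w}$ with respect to the site precisions. So \eqref{factor} yields
\begin{equation}\label{chi}
\chi_i=\frac{u_i}{1+u_i\omega_i}\quad(i\in I_w),\qquad
\chi_i=\frac{\omega_i}{1+u_i\omega_i}\quad(i\in I_z).
\end{equation}
Comparison with \eqref{diagEP} shows that the $\omega_i$ are the entries of the cavity vectors. Write $\bar\omega_s$ for their mean over $I_s$. By continuity, \eqref{defE} is a maximum over the whole cube.

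\begin{lemma}\label{basic}
The following hold for $u\in[0,1]^n$.
\begin{enumerate}
\item[(a)] $0\le\omega_i(u)\le L^2$.
\item[(b)] Each $\omega_i$ is holomorphic and bounded by $C$ at all complex points within sup-norm distance $c$ of the cube.
\item[(c)] $\sum_{j\ne i}|\omega_i(u^{(j)})-\omega_i(u)|\le C$.
\item[(d)] $|F(u)-F(\pi u)|\le\Delta$ for every permutation $\pi$ that preserves the blocks.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $A$ is skew-symmetric, $R=(I+U^{1/2}AU^{1/2})^{-1}$ has norm at most one and a nonnegative quadratic form. Moreover
\[
Q=A+A^\top U^{1/2}RU^{1/2}A .
\]
This gives (a), and also $\|Q\|\le L+L^2$ on the cube. The identity $Q(u+v)=Q(u)(I+\diag(v)Q(u))^{-1}$ then gives (b).

For (c), apply the same identity at $u^{(i)}$ with $v=-u_je_j$. Writing $Q=Q(u^{(i)})$, we get
\[
\omega_i(u^{(j)})-\omega_i(u)=\frac{u_jQ_{ij}Q_{ji}}{1-u_jQ_{jj}} .
\]
Since $Q_{jj}=\partial_j\log Z(u^{(i)})$, the denominator is at least $1/(1+L^2)$ by \eqref{factor} and (a). Also $\sum_j|Q_{ij}Q_{ji}|\le\|Q\|^2$.

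For (d), let $\xi_i$ be independent Bernoulli variables with means $u_i$. As $Z$ is affine in each variable,
$Z(\pi u)=\EE Z(\pi\xi)\le e^{n\Delta}\EE Z(\xi)=e^{n\Delta}Z(u)$. The reverse inequality follows by symmetry.
\end{IEEEproof}

\subsection{From values to derivatives}
We use two classical facts \cite{DL}. Markov's inequality states that $\|p'\|_\infty\le2k^2\|p\|_\infty$ on $[0,1]$ if $p$ has degree at most $k$. Bernstein's theorem states that a function holomorphic and bounded on a complex neighborhood of a compact interval has polynomial approximations on that interval whose error is exponentially small in the degree. The constants depend only on the interval, the neighborhood and the bound.

In particular, there are polynomials $p_k$ of degree at most $k$ with $|\log(1+x)-p_k(x)|\le Ce^{-ck}$ on $[0,L^2]$. Hence, on the cube,
\begin{equation}\label{Fk}
|F-F_k|\le Ce^{-ck},\qquad F_k(u)=\frac1n\tr p_k(U_wX^\top U_zX),
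\end{equation}
and $F_k$ has degree at most $2k$ in $u$.

\begin{lemma}\label{markov}
Let $h:[0,1]\to\RR$ satisfy $|h|\le\epsilon$. Suppose that for each $k$ some polynomial $h_k$ of degree at most $k$ satisfies $|h-h_k|\le Ce^{-ck}$. Then $|h^{(j)}|\le C\epsilon\,\ell(\epsilon)^{2j}$ on $[0,1]$ for $j=1,2$.
\end{lemma}
\begin{IEEEproof}
Apply Markov's inequality $j$ times to each term of $h=h_k+\sum_{m\ge k}(h_{m+1}-h_m)$. This gives $|h^{(j)}|\le Ck^{2j}(\epsilon+e^{-ck})$. Take $k=\lceil\ell(\epsilon)/c\rceil$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{main}}\label{pfmain}
\subsection{The discrepancy bounds the error}
Fix $u$ in the cube and two indices $i\ne j$ in one block. Compare the vectors obtained from $u$ by setting $(u_i,u_j)$ to $(1,0)$ and to $(0,1)$. By \eqref{factor}, the difference of their values of $\log Z$ is
\begin{equation}\label{swap}
d_{ij}=\log(1+\omega_i(u^{(j)}))-\log(1+\omega_j(u^{(i)})).
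\end{equation}

Take a maximum matching of the block $I_s$, and order each pair $(i,j)$ so that $\omega_i(u)\ge\omega_j(u)$. Activate each pair independently with probability $t$. Form $u'$ from $u$ by setting all active pairs to $(1,0)$, and $u''$ by setting them to $(0,1)$. Put
\[
h(t)=\EE[F(u')-F(u'')].
\]
Lemma~\ref{basic}(d) gives $|h|\le\Delta$. Each monomial of $F_k$ involves at most $2k$ pairs. So replacing $F$ by $F_k$ turns $h$ into a polynomial of degree at most $2k$ in $t$. By \eqref{Fk} and Lemma~\ref{markov},
\begin{equation}\label{match}
\frac1n\sum_{(i,j)\text{ in the matching}}d_{ij}=h'(0)\le C\Delta_+\ell(\Delta_+)^2 .
\end{equation}
On the other hand,
\[
d_{ij}\ge\frac{|\omega_i(u)-\omega_j(u)|}{1+L^2}-|\omega_i(u^{(j)})-\omega_i(u)|-|\omega_j(u^{(i)})-\omega_j(u)| .
\]
Average \eqref{match} over a uniformly random maximum matching. Every pair occurs with the same probability, which is of order $1/n$. Lemma~\ref{basic}(c) then gives
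\[
\frac1{n^2}\sum_{i,j\in I_s}|\omega_i-\omega_j|\le C\Delta_+\ell(\Delta_+)^2+\frac Cn .
\]
Since $|\omega_i-\bar\omega_s|\le|I_s|^{-1}\sum_{j\in I_s}|\omega_i-\omega_j|$, the first inequality in \eqref{twosided} follows.

\subsection{The error bounds the discrepancy}
Let $u,u'$ be vertices of the cube with the same number of ones in each block. We transform $u$ into $u'$ by swaps, one block at a time. In the current block let
\[
P=\{i:u_i=1,\ u_i'=0\},\qquad P'=\{j:u_j=0,\ u_j'=1\},
\]
both of size $m\ge1$. For $(i,j)\in P\times P'$ we have $u^{(j)}=u$. So, by \eqref{swap}, swapping $i$ and $j$ changes $\log Z$ by at most
\[
|\omega_i(u)-\bar\omega_s(u)|+|\omega_j(u)-\bar\omega_s(u)|+|\omega_j(u^{(i)})-\omega_j(u)|,
\]
and also by at most $L^2$. By Lemma~\ref{basic}(c), the displayed expression has mean at most $(n\err+C)/m$ over $P\times P'$. Perform the best swap and repeat. The total change of $\log Z$ is at most
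\[
2\sum_{m=1}^n\min\{L^2,\,Cn\err_+/m\}\le Cn\,\err_+\ell(\err_+).
\]
This proves Part~1.

\subsection{The scalar equations}
Put $\eta=\err_+\ell(\err_+)^2$. We first claim that, for $u$ in the cube and $v\in\RR^n$,
\begin{equation}\label{deriv}
\sum_s\sum_{i\in I_s}|\partial_v(\omega_i-\bar\omega_s)(u)|\le Cn\eta\|v\|_\infty .
\end{equation}
For $u'$ in the cube and signs $\sigma_i$, the function
\[
t\mapsto\frac1n\sum_s\sum_{i\in I_s}\sigma_i(\omega_i-\bar\omega_s)(u+t(u'-u))
\]
is bounded by $\err$ on $[0,1]$. Lemma~\ref{basic}(b) and Bernstein's theorem allow us to apply Lemma~\ref{markov}. With suitable signs, this bounds the left side of \eqref{deriv} by $Cn\eta$ for $v=u'-u$. Every $v\in[-1,1]^n$ is a difference of two such vectors, which proves the claim.

Next we move $u$ to a vector that is constant on each block, along a path that nearly preserves $\bar\omega_s$. Let $r_i=(1+u_i\omega_i)^{-2}$, so that $c\le r_i\le1$. For $i\ne j$, \eqref{factor} gives $\partial_j\partial_i\log Z=r_i\partial_j\omega_i$. Therefore
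\begin{equation}\label{recip}
r_i\,\partial_j\omega_i=r_j\,\partial_i\omega_j\qquad\text{for all }i,j.
\end{equation}
Starting from the given $u$, run the flow
\[
\dot u_i=\frac{\sum_{j\in I_s}r_ju_j}{\sum_{j\in I_s}r_j}-u_i,\qquad i\in I_s,\quad t\ge0 .
\]
It stays in the cube, and differences within a block decay as $e^{-t}$. Hence $\|\dot u\|_\infty\le e^{-t}$, and the flow converges to a vector $u^*$ that is constant on each block. By construction, $\sum_{j\in I_s}r_j\dot u_j=0$.

Let $1_s$ be the indicator vector of $I_s$. The last identity and \eqref{recip} give
\[
\sum_{i\in I_s}r_i\dot\omega_i=\sum_jr_j\dot u_j\,\partial_{1_s}\omega_j
=\sum_{s'}\sum_{j\in I_{s'}}r_j\dot u_j\,\partial_{1_s}(\omega_j-\bar\omega_{s'}).
\]
By \eqref{deriv}, the right side is $O(n\eta e^{-t})$ and the left side is $\dot{\bar\omega}_s\sum_{i\in I_s}r_i+O(n\eta e^{-t})$. So $|\dot{\bar\omega}_s|\le C\eta e^{-t}$. Now put
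\[
g_s=\frac1{|I_s|}\sum_{i\in I_s}\frac{u_i}{1+u_i\bar\omega_s}.
\]
Since $(1+u_i\bar\omega_s)^{-2}=r_i+O(|\omega_i-\bar\omega_s|)$ and $\sum_{i\in I_s}r_i\dot u_i=0$, we also have $|\dot g_s|\le C\eta e^{-t}$. Integration yields
\begin{equation}\label{conserved}
|\bar\omega_s(u^*)-\bar\omega_s(u)|+|g_s(u^*)-g_s(u)|\le C\eta .
\end{equation}

By \eqref{lambdas}, the middle member of \eqref{scalarEP} is $m_w=g_w$ or $m_z=\bar\omega_z(1-\bar\omega_zg_z)$. By \eqref{chi}, $\langle\chi_s\rangle=m_s+O(\err)$ everywhere on the cube. This is the first equation in \eqref{scalarEP}.

Solving \eqref{lambdas} gives $\lambda_{1w}=1/\hat u_w$ and $\lambda_{1z}=\hat u_z$, where
\[
\hat u_s=\frac{g_s}{1-\bar\omega_sg_s}\in[0,1].
\]
The denominator is at least $1/(1+L^2)$. Regard $\hat u$ as a vector that is constant on each block. Then the right member of \eqref{scalarEP} is $\langle\chi_s\rangle(\hat u)$. At $u^*$ the formula for $\hat u$ returns $u^*$, so \eqref{conserved} gives $\|\hat u-u^*\|_\infty\le C\eta$. By \eqref{chi} and Lemma~\ref{basic}(b), $\langle\chi_s\rangle$ is $C$-Lipschitz in the sup norm. Consequently
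\[
\langle\chi_s\rangle(\hat u)=\langle\chi_s\rangle(u^*)+O(\eta)=m_s(u^*)+O(\eta)=m_s(u)+O(\eta),
\]
which proves Part~2.

\subsection{Precisions of arbitrary sign}
Let $B\ge1$ bound all the quantities in the hypothesis. Replace the site precisions by $\Lambda_{1w}+2\zeta I$ and $\Lambda_{1z}+\zeta I$, and regard everything as a function of $\zeta\in\mathbb C$. Consider $\langle(\omega_s-\langle\omega_s\rangle)^2\rangle$, where the square is taken entrywise and without absolute values. For the last assertion, consider also the differences between the members of \eqref{scalarEP}.

For real $\zeta\in[2B,3B]$ the precisions become admissible after division by $\zeta+B$. All the functions under consideration are homogeneous in the precisions. By Parts~1 and~2 they therefore tend to zero on $[2B,3B]$. We show that, for some $\rho>0$, they are holomorphic and locally bounded, uniformly for large $n$, on the connected open set
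\[
\{|\zeta|<\rho\}\cup\{\operatorname{Im}\zeta>0\}\cup\{\operatorname{Re}\zeta>B\}.
\]
Vitali's theorem then gives convergence to zero at $\zeta=0$.

\emph{The half-planes.} Here all site precisions lie in an open half-plane $\mathbb H$, the upper or the right one respectively. Locally in $\zeta$ they lie in a closed disc $\mathcal K\subset\mathbb H$ that does not depend on $n$. Let $M=\Sigma^{-1}$, and let $M_i$ be $M$ with the $i$th site precision set to zero. The matrix $M$, its principal submatrices, and the $M_\nu$ with $\nu\in I_z$ have uniformly positive imaginary or real part. So their inverses are bounded.

For $k\in I_w$, $\omega_k$ is the Schur complement of $M_k$ onto coordinate $k$. It is bounded, and it equals $y^*M_ky$ for some vector $y$. Hence it lies in the closure of $\mathbb H$. For $\nu\in I_z$ we have $\omega_\nu=x_\nu^\top M_\nu^{-1}x_\nu$, where $x_\nu^\top$ is the corresponding row of $X$. This is bounded, and its complex conjugate lies in $\mathbb H$ unless $x_\nu=0$. Thus $\lambda_{2w}$ and $\lambda_{2z}$ are holomorphic, with values in the closure of $\mathbb H$.

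The map $x\mapsto1/(x+\lambda_{2s})$ sends $\mathcal K$ onto a disc, which is convex. So \eqref{lambdas} gives $\lambda_{1s}\in\mathcal K$. It follows that $1/(\lambda_{1s}+\lambda_{2s})$ and $\Sigma_0$ are holomorphic and locally bounded.

\emph{The disc.} Near zero, $\Sigma(\zeta)=\Sigma(0)+O(|\zeta|)$. By \eqref{diagEP}, computing $\omega_i$ from $\chi_i$ requires division by $\chi_i$ for $i\in I_w$, and by $1-(\Lambda_{1z})_{ii}\chi_i$ for $i\in I_z$. At $\zeta=0$ these have modulus at least $1/(2B)$ and $1/(1+B^2)$. So the $\omega_i$ are holomorphic and bounded on a fixed disc.

We conclude that $\langle(\omega_s-\langle\omega_s\rangle)^2\rangle\to0$ at $\zeta=0$. There the entries of $\omega_z$ have modulus at least $1/B$, so $|\langle\omega_z\rangle|\ge1/B-o(1)$. Taking reciprocals gives the assertion for $\Lambda_{2z}$.

Under the additional hypotheses, all further inverses in \eqref{lambdas} and in $\Sigma_0$ are bounded at $\zeta=0$. They remain bounded on a smaller fixed disc. This proves Part~3.\hfill$\blacksquare$

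\section{Proof of Theorem~\ref{explicit}}\label{pfexplicit}
We may assume that $n$ is large. By \eqref{twosided}, it suffices to bound $\Delta$.

\subsection{Two ingredients}
The Hartley matrix $H_m$ has entries $m^{-1/2}(\cos+\sin)(2\pi jk/m)$. It is symmetric and orthogonal, and the fast Fourier transform applies it in $O(m\log m)$ operations. Its entrywise square $H_m^{\circ2}$ has entries $(1+\sin(4\pi jk/m))/m$. The matrix $(e^{4\pi\mathrm ijk/m})_{jk}$ consists of rows of the unnormalized Fourier matrix, each used at most twice, so its norm is at most $\sqrt{2m}$. Hence
\begin{equation}\label{hartley}
\|H_m^{\circ2}-P_m\|\le\sqrt{2/m},
\end{equation}
where $P_m$ is the projection onto constant vectors.

The second ingredient is the theorem of \cite{LPS} for $p=5$. For every prime $q\equiv1\pmod{20}$, the group $\Gamma=\mathrm{PSL}_2(\mathbb F_q)$ has explicit generators $g_1,g_2,g_3$ whose $6$-regular Cayley graph has girth at least $2\log_5q$. Its adjacency matrix $G$ has norm at most $2\sqrt5$ on the orthogonal complement of the constants.

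Let $\mathcal S$ be the set of reduced words of length $t\ge2$ in the free group on $g_1,g_2,g_3$, and put $d=|\mathcal S|=6\cdot5^{t-1}$. Words act on $\Gamma$ by right multiplication. Let $T$ be the average of these permutation matrices over $\mathcal S$. The recursion for nonbacktracking walks gives
\[
d\,T=5^{t/2}\big(\mathsf U_t-\tfrac15\mathsf U_{t-2}\big)\big(G/(2\sqrt5)\big),
\]
where $\mathsf U_t$ is the Chebyshev polynomial of the second kind. Since $|\mathsf U_t|\le t+1$ on $[-1,1]$,
\begin{equation}\label{expander}
\|T-P_{|\Gamma|}\|\le(t+1)5^{-t/2}.
\end{equation}

\subsection{The construction}
Take $t=\lceil\sqrt{\log n}\rceil$. Let $q$ be the largest prime congruent to $1$ modulo $20$ with $|\Gamma|=q(q^2-1)/2\le n/d^2$. By the prime number theorem in this progression, $|\Gamma|\ge n/(2d^2)$. So the girth is at least $ct^2$. Put
\[
M=d|\Gamma|,\qquad a=\lfloor N/M\rfloor,\qquad b=\lfloor K/M\rfloor .
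\]
Then $M\le n/d$, and $a,b$ are of order $d$.

We use coordinates $(j,\sigma,x)\in\{1,\dots,a+b\}\times\mathcal S\times\Gamma$, ordered lexicographically. Those with $j\le b$ form the column block, and the rest form the row block. Abbreviate $i=(j,\sigma)$. Call $g_1,g_2,g_3$ positive letters, and their inverses negative. Assign distinct words $v_i$ in positive letters to the indices $i$, in lexicographic order, all of length $\lceil\log_3((a+b)d)\rceil=O(t)$. Set
\[
\gamma=g_1^{2t}g_2,\qquad h_i=\gamma v_iv_i .
\]

Let $H$ act as $H_b\oplus H_a$ on $j$, and let $H'$ act as $H_d$ on $\sigma$. Let $\Pi_1$ and $\Pi_2$ be the permutation matrices whose row $(j,\sigma,x)$ has its one in column $(j,\sigma,x\sigma)$ and $(j,\sigma,xh_{(j,\sigma)})$, respectively. Define
\[
O=HH'\Pi_1H'\Pi_2 .
\]
All factors preserve the two blocks, so $OH=V'\oplus W'$ with orders $bM$ and $aM$. We take $V=V'\oplus I$ and $W=W'\oplus I$. The Hartley blocks have order $O(d)$, so multiplication costs $O(n\log d)=O(n\sqrt{\log n})$ operations.

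Let $D_0$ be the $a\times b$ diagonal matrix with $(D_0)_{jj}=D_{jM,jM}$, and put $X'=W'(D_0\otimes I_M)V'^\top$. By monotonicity of the $D_{jj}$, the matrix $X'$ bordered by zeros differs from $X$ by at most $2ML$ in nuclear norm. The same bound holds for submatrices. By Mirsky's inequality, the nuclear distance bounds the $\ell_1$ distance between ordered singular values. As $\log(1+x^2)$ is $1$-Lipschitz, each $\mathcal I(S,T)$ changes by at most $2ML$.

The border has fewer than $M$ rows and $M$ columns. By \eqref{factor}, deleting a row or column changes $\mathcal I$ by at most $L^2$. Hence
\begin{equation}\label{pad}
\Delta(X)\le C\Delta(X')+C/d .
\end{equation}

\subsection{Approximate freeness}
Let $\mathcal C$ be the span of the two block projections. Let $EY\in\mathcal C$ be obtained by averaging the diagonal of $Y$ over each block. The map $E$ is a contraction, and $E(YY')=(EY)Y'$ for $Y'\in\mathcal C$. Define two algebras containing $\mathcal C$:
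\[
\mathcal A_1=\{O^\top UO:U\text{ diagonal}\},\qquad \mathcal A_2=\operatorname{alg}(\mathcal C,B),\qquad
B=H\left[\begin{pmatrix}0&D_0^\top\\-D_0&0\end{pmatrix}\otimes I_M\right]H .
\]
A product $Y_1\cdots Y_m$ is \emph{centered alternating} if its factors come alternately from the two algebras and all $EY_j=0$.

\begin{lemma}\label{free}
Put $\epsilon=Ct5^{-t/2}$. Every centered alternating product with $1\le m\le ct$ satisfies
\[
|\Tr(Y_1\cdots Y_m)|\le2^m\epsilon\prod_j\|Y_j\| .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the diagonal parts are small.} A nonzero entry of $O$ leads from $(j_0,\sigma_0,x)$ to $(j,\sigma,x\tau h_{(j,\sigma)})$ for some $\tau\in\mathcal S$. The girth exceeds $2t$, so $\tau$ is unique. Each entry of $O$ is thus a single product, and
\[
O^{\circ2}=H^{\circ2}(H')^{\circ2}\Pi_1(H')^{\circ2}\Pi_2 .
\]
Use \eqref{hartley} to replace the squared Hartley matrices by averaging projections. Averaging over $\sigma$ on both sides turns $\Pi_1$ into $I\otimes P_d\otimes T$. By \eqref{expander}, $O^{\circ2}$ is therefore within $\epsilon$ of the projection that averages over each block.

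The diagonal of $O^\top UO$ is $(O^{\circ2})^\top u$. An element of $\mathcal A_2$ has the form $H(Y_0\otimes I_M)H$, where the two diagonal blocks of $Y_0$ are diagonal matrices. Its diagonal is $H^{\circ2}\diag(Y_0\otimes I_M)$. In both algebras, then, $EY=0$ implies that the diagonal entries of $Y$ have root mean square at most $\epsilon\|Y\|$.

Replace the factors $Y_j$ one at a time by their off-diagonal parts, whose norms are at most $2\|Y_j\|$. The normalized trace changes by at most $2^m\epsilon\prod_j\|Y_j\|$ in total. It remains to show that the product of the off-diagonal parts has zero diagonal. This is clear for $m=1$.

\emph{Step 2: the off-diagonal parts admit no closed path.} Say that an element of the free group has type $(-,+)$ if its reduced word starts with a negative letter and ends with a positive one. Define type $(+,-)$ likewise. For $i\ne i'$, the words $v_i,v_{i'}$ are distinct and of equal length. So $v_i^{-1}v_{i'}$ has type $(-,+)$, and $v_iv_{i'}^{-1}$ has type $(+,-)$.

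A nonzero off-diagonal entry of an element of $\mathcal A_1$ leads from $(i,x)$ to $(i',xv_i^{-1}zv_{i'})$, where
\[
z=v_i^{-1}\gamma^{-1}\tau^{-1}\tau'\gamma v_{i'},\qquad \tau,\tau'\in\mathcal S,\qquad(i,\tau)\ne(i',\tau').
\]
We claim that $z$ has type $(-,+)$. If $\tau=\tau'$, then $z=v_i^{-1}v_{i'}$ with $i\ne i'$. Otherwise $\theta=\tau^{-1}\tau'$ is nontrivial and has length at most $2t$. Either $\theta$ is a power of $g_1$, or its initial and final powers of $g_1$ have length less than $2t$. In both cases $g_1^{-2t}\theta g_1^{2t}$ reduces to a word that starts and ends with $g_1^{\pm1}$. So $\gamma^{-1}\theta\gamma$ starts with $g_2^{-1}$ and ends with $g_2$, and the claim follows.

A nonzero off-diagonal entry of an element of $\mathcal A_2$ changes $i$ and keeps $x$. Along a path through the alternating product with $m\ge2$, the coordinate $x$ is therefore multiplied by
\[
v_i^{-1}z_1y_1z_2\cdots y_{r-1}z_rv_{i'},\qquad r\ge1,
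\]
where each $z_j$ has type $(-,+)$ and each $y_j$ has type $(+,-)$. The two letters at each junction have the same sign, so they do not cancel. The result is a nonempty reduced word of length at most $Cmt$. For $m\le ct$ with $c$ small, this is less than the girth. So the path is not closed.
\end{IEEEproof}

\subsection{Completion of the proof}
The skew-symmetric matrix associated with $X'$ is $OBO^\top$. Thus, for $u$ in the cube and $m\ge1$,
\begin{equation}\label{moment}
2(-1)^m\tr\big((U_wX'^\top U_zX')^m\big)=\tr\big((O^\top UO\,B)^m\big).
\end{equation}
We expand the right side into elements of $\mathcal C$ and centered alternating products. Start from $I$ and multiply on the right by one factor at a time. Merge the new factor with the last factor of a term if they come from the same algebra, or if the term is an element of $\mathcal C$. Split the resulting last factor $Y$ as $(Y-EY)+EY$. In the second term, absorb $EY$ into the preceding factor if there is one; that factor stays centered.

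Give each term a weight equal to the product of the norms of its factors. Each step multiplies the total weight by at most $3L$. By Lemma~\ref{free}, for $2m\le ct$ the centered alternating products contribute at most $(6L)^{2m}\epsilon$ to the normalized trace.

A block-preserving permutation of the entries of $u$ defines an automorphism of $\mathcal A_1$ that fixes $\mathcal C$ and preserves $E$. It commutes with each step of the expansion. Hence the terms in $\mathcal C$ are the same for $u$ and $\pi u$. The normalized moments \eqref{moment} at $u$ and $\pi u$ therefore differ by at most $C^m\epsilon$.

The polynomial $p_k$ in \eqref{Fk} is bounded on $[0,1]$. By its Chebyshev expansion, its coefficients have total modulus at most $C^k$. Consequently
\[
\Delta(X')\le C^k\epsilon+Ce^{-ck}\qquad\text{for }1\le k\le ct .
\]
Choosing $k$ to be a sufficiently small multiple of $t$ gives $\Delta(X')\le Ce^{-ct}$. Together with \eqref{pad}, this proves the theorem.\hfill$\blacksquare$

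\section{Proof of Theorem~\ref{limits}}\label{pflimits}
Put $\beta=\tr(X^\top X)/(NK)$, which is of order $1/n$. We index rows by $\nu,\mu$ and columns by $k,l,m$.

\subsection{The averaged error}
The Bohnenblust--Hille inequality \cite{BH} bounds the $\ell_{2r/(r+1)}$ norm of the coefficients of an $r$-linear form by a constant $C_r$ times its supremum on $([-1,1]^n)^r$. By polarization and H\"older's inequality, every homogeneous polynomial $P$ of degree $r$ therefore satisfies
\begin{equation}\label{sidon}
\sum|\text{coefficients of }P|\le C_r'\,n^{(r-1)/2}\sup_{[0,1]^n}|P| .
\end{equation}

Let $P_j(u)=n^{-1}\tr((U_wX^\top U_zX)^j)$, so that $F(u_w,tu_z)=tP_1-t^2P_2/2+O(t^3)$. Put $\eta=\Delta_+\ell(\Delta_+)^4$. Lemma~\ref{basic}(d), \eqref{Fk} and Lemma~\ref{markov} give $|P_j(u)-P_j(\pi u)|\le C\eta$ for $j=1,2$. Apply \eqref{sidon} to $P_j$ minus its average over all block-preserving $\pi$. We obtain
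\begin{align}
\sum_{\nu,k}|X_{\nu k}^2-\beta|&\le C\eta n^{3/2},\label{two}\\
\sum_{\nu\ne\mu,\,k\ne l}|X_{\nu k}X_{\nu l}X_{\mu k}X_{\mu l}-\beta'|&\le C\eta n^{5/2},\label{four}
\end{align}
where $\beta'$ is the mean of the products in \eqref{four}. The sum of these products equals
\[
\tr((X^\top X)^2)-\sum_k(X^\top X)_{kk}^2-\sum_\nu(XX^\top)_{\nu\nu}^2+\sum_{\nu,k}X_{\nu k}^4=O(n).
\]
So the sum of their absolute values is at most $C\eta n^{5/2}+Cn$.

Suppose that $\eta\sqrt n\to0$ along a sequence with $n\to\infty$. The last bound is then $o(n^2)$. But by \eqref{two}, all except $o(n^2)$ entries satisfy $X_{\nu k}^2\ge\beta/2$. The sum of absolute values is therefore at least $cn^4\beta^2\ge cn^2$, a contradiction.

Hence $\eta\ge cn^{-1/2}$ for large $n$. By \eqref{twosided}, $\eta\le C\err_+\log^5n$. This proves Part~1.

\subsection{The entrywise error}
Suppose that Part~2 fails. Then, along some sequence with $n\to\infty$, we have $\omega_i-\omega_j\to0$ uniformly over the cube and over $i,j$ in the same block. Put $J=X^\top U_zX$. The Schur complement formulas give
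\begin{align*}
\omega_k(u_w,tu_z)&=tJ_{kk}-t^2\sum_{m\ne k}u_mJ_{km}^2+O(t^3),\\
\omega_\nu(tu_w,u_z)&=t\sum_ku_kX_{\nu k}^2+O(t^2).
\end{align*}
By Lemmas~\ref{basic}(b) and~\ref{markov}, the displayed coefficients agree within each block up to a uniform $o(1)$.

The linear coefficients give $\sum_\nu|X_{\nu k}^2-X_{\nu l}^2|=o(1)$ and $\sum_k|X_{\nu k}^2-X_{\mu k}^2|=o(1)$. Consequently
\[
\sum_{\nu,k}(|X_{\nu k}|-\sqrt\beta)^2\le\sum_{\nu,k}|X_{\nu k}^2-\beta|=o(n).
\]
So all except $o(n)$ columns are within Euclidean distance $o(1)$ of $\sqrt\beta$ times their sign vectors. Call these columns flat.

Fix a flat column $k$. Since $\sum_l(X^\top X)_{kl}^2\le L^4$, there is a flat $l\ne k$ with $(X^\top X)_{kl}=o(1)$. The signs of these two columns agree in $(1/2+o(1))N$ positions. In each flat column, all except $o(n)$ entries have modulus at least $\sqrt\beta/2$. Hence, for every flat $m$ and both signs,
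\begin{equation}\label{variance}
\sum_\nu(X_{\nu k}\pm X_{\nu l})^2X_{\nu m}^2\ge c/n .
\end{equation}

The quadratic coefficients, with $u_k=u_l=0$, give $\sum_{m\ne k,l}u_m(J_{km}^2-J_{lm}^2)=o(1)$. This is a quadratic form in $u_z$, so polarization extends the estimate to $u_z\in[-1,1]^N$. Selecting the positive and the negative terms by means of $u_m$, we get
\begin{equation}\label{small}
\sum_{m\ne k,l}|J_{km}+J_{lm}|\,|J_{km}-J_{lm}|=o(1)
\end{equation}
uniformly on that set.

Now take $u_z$ uniform on $[-1,1]^N$. For flat $m$, the variables $J_{km}\pm J_{lm}$ are log-concave and have variance at least $c/n$ by \eqref{variance}. A log-concave density of variance $v$ is bounded by $v^{-1/2}$ \cite[Lemma~5.5]{LV}. So, with probability at least $1/2$, both variables have modulus at least $c/\sqrt n$. The left side of \eqref{small} thus has expectation at least $c$, a contradiction.\hfill$\blacksquare$

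\section{Proof of Proposition~\ref{rows}}\label{pfrows}
Fix $S,T$. Let $g_1,\dots,g_N$ be independent $\mathcal N(0,I/K)$ vectors, independent of $X$. Let $\Phi_\nu$ be the expectation over $g$ of $\mathcal I(S,T)$ for the matrix with rows $x_1,\dots,x_\nu,g_{\nu+1},\dots,g_N$. Then $\Phi_N$ is the value for $X$, while $\Phi_0$ depends only on $|S|$ and $|T|$.

For $\nu\notin S$ we have $\Phi_\nu=\Phi_{\nu-1}$. For $\nu\in S$, the determinant lemma gives
\[
\Phi_\nu-\Phi_{\nu-1}=\EE_g\big[\log(1+x_\nu^\top B_\nu x_\nu)-\log(1+g_\nu^\top B_\nu g_\nu)\big],
\]
where $0\preceq B_\nu\preceq I$ depends only on $x_1,\dots,x_{\nu-1},g_{\nu+1},\dots,g_N$. Put
\[
\xi_\nu=\EE_g\min\{1,|x_\nu^\top B_\nu x_\nu-\Tr B_\nu|\}.
\]
Given $B_\nu$, the Gaussian quadratic form has mean $\Tr B_\nu$ and variance at most $2/K$. So, on the event $\|X\|\le L$,
\[
|\Phi_\nu-\Phi_{\nu-1}|\le L^2\xi_\nu+\sqrt{2/K}.
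\]
Jensen's inequality gives $\EE[e^{\xi_\nu/\delta}\mid x_1,\dots,x_{\nu-1}]\le2$. Hence $\sum_{\nu\in S}\xi_\nu>3n\delta$ has probability at most $2^Ne^{-3n}$.

A union bound over the $2^n$ pairs $(S,T)$ leaves an exceptional probability of at most $4^ne^{-3n}\le e^{-n}$. Outside that event, $\|X\|\le L$ implies $|\Phi_N-\Phi_0|\le Cn(\delta+n^{-1/2})$ for all $S,T$.\hfill$\blacksquare$

\end{document}
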